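\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ri}{{\rm i}}
\newcommand{\stm}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Fidelity recovery in quantum graphs and an exact Debye-Waller factor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
By counting paths we study the averaged fidelity amplitude $f_\epsilon(\tau)$ of a directed quantum graph with $N$ bonds of incommensurate lengths, perturbed by Gaussian phase shifts of strength $\epsilon$ and zero sum. For every graph with two incoming and two outgoing bonds per vertex we prove $We^{-\epsilon\tau(1-\tau)/2}\le f_\epsilon(\tau)\le e^{-\epsilon\tau(1-\tau)/2}$ up to the Heisenberg time $\tau=1$. The spectral Debye-Waller factor $W$ is given exactly by the spectral determinant of the classical dynamics, and equals $N^{-2}$ for the graph of the baker's map. The amplitude thus recovers at $\tau=1$ whenever $\epsilon\gg1+\ln(1/W)$. If the transition probabilities at the vertices are bounded away from zero, recoveries at $\tau=2,3,\dots$ are exponentially suppressed. This follows from a determinantal formula for the total amplitude of all paths with given length and end points. Finally, for any fixed $d\times d$ vertex matrix without entries of modulus one, we prove that as $N\to\infty$ all but a vanishing fraction of the $d$-regular directed graphs follow the complete curve which St\"ockmann and Sch\"afer derived for the Gaussian unitary ensemble.
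\end{abstract}

\maketitle

Peres proposed to judge the sensitivity of a quantum system by running it forward with one Hamiltonian and backward with a slightly different one \cite{per}. The overlap of the outcome with the initial state is the fidelity amplitude. In chaotic systems its decay is Gaussian for perturbations below the level spacing and exponential for larger ones (see reference \cite{rev} for a review).

Gorin, Prosen and Seligman described this crossover by a linear response calculation for random matrices \cite{gor}. St\"ockmann and Sch\"afer \cite{sto} reached arbitrary perturbation strengths $\epsilon$ by supersymmetry. With the time $\tau$ in units of the Heisenberg time, their result for the Gaussian unitary ensemble is
\begin{equation}\label{gue}
f^{\rm GUE}_\epsilon(\tau)=\frac1\tau\int_0^{\min(\tau,1)}dy\,(1+\tau-2y)\,e^{-\frac\epsilon2\tau(1+\tau-2y)} .
\end{equation}
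For large $\epsilon$ and $0<\tau<1$ this is $e^{-\epsilon\tau(1-\tau)/2}$ up to powers of $\epsilon$, yet at $\tau=1$ it is about $2/\epsilon^2$. They read this recovery as the Bragg peak of an eigenvalue crystal and estimated its Debye-Waller factor in a Gaussian approximation. They also noted that the peaks of higher order are missing, and argued that their formulas should apply to chaotic systems in general.

The recovery has since been seen numerically in a kicked spin chain \cite{pin} and related to parametric level correlations \cite{koh}. The semiclassical theory of reference \cite{gut} stops at the Heisenberg time, and the rigorous results of reference \cite{erd} for deformed Wigner matrices concern the initial and the exponential decay. Quantum graphs \cite{kot} are a standard testing ground for such questions, since they have a classical dynamics and an exact expansion in paths. Their level statistics has been studied by field theory \cite{gnu}. The direct summation of the paths is difficult, because exponentially many have the same length. Schanz and Smilansky \cite{sch} and Tanner \cite{tan} carried it out for graphs with a few vertices, and Harrison and Hudgins \cite{har} evaluated the related sums for the characteristic polynomial. For the adjacency matrices of random regular graphs, universal level statistics has recently been proved at fixed degree \cite{oai,hhw}.

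It will be shown here that for directed quantum graphs the recovery, the Debye-Waller factor and the missing higher orders can all be treated rigorously. Theorems 1 and 2 concern individual graphs with two incoming and two outgoing bonds per vertex, and involve no random matrices. Theorem 3 establishes the whole of equation (\ref{gue}) for most large graphs of any fixed degree $d\ge2$, provided that the vertex matrix is fixed and has no entry of modulus one. All results are about the averaged amplitude in the absence of time-reversal symmetry.

Consider a directed graph with $V$ vertices, each having $d$ incoming and $d$ outgoing bonds, so that there are $N=dV$ bonds. Loops and multiple bonds are allowed. We call the graph {\em binary} if $d=2$. Each vertex $v$ carries a unitary $d\times d$ matrix $s_v$. These matrices combine to a unitary $N\times N$ matrix $S$, where $S_{ab}$ is the amplitude for passing from bond $b$ to bond $a$. One time step is given by
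\begin{equation}
U=ZS,\qquad Z={\rm diag}(z_1,\dots,z_N),
\end{equation}
where the phase of $z_a$ is the wave number times the length of bond $a$. The lengths are assumed to be rationally independent. The average $\langle\cdot\rangle$ over the wave number is then the average over independent $z_a$, uniform on the unit circle. The Heisenberg time is $N$.

The perturbation shifts the phase of bond $a$ by $\delta_a$, so that $U_\epsilon={\rm diag}(e^{\ri\delta_a})\,U$. The $\delta_a$ are obtained from independent centred Gaussian variables of variance $\epsilon/N$ by subtracting their arithmetic mean. This removes a rigid shift of the spectrum. The object of study is
\begin{equation}\label{def}
f_\epsilon(\tau)=\frac1N\,\overline{\left\langle\Tr\,U^{-t}U_\epsilon^{\,t}\right\rangle},\qquad\tau=t/N,
\end{equation}
where the bar is the average over the $\delta_a$. The classical dynamics is the Markov chain with matrix $M_{ab}=|S_{ab}|^2$. We put
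\begin{equation}\label{zeta}
\zeta=\frac{d}{dx}\det(x-M)\Big|_{x=1},\qquad W=(\zeta/N)^2 .
\end{equation}
Thus $\zeta$ is the product of $1-\mu$ over the eigenvalues $\mu$ of $M$, with one eigenvalue $\mu=1$ left out. Below, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_2$ is the Hilbert-Schmidt norm, and $C$ denotes constants independent of $N$.

We first turn equation (\ref{def}) into a problem of probability. For $t\ge1$,
\begin{equation}
U^t=\sum_{|n|=t}z^nA(n)S ,
\end{equation}
where $n=(n_1,\dots,n_N)$, $|n|=\sum n_a$ and $z^n=\prod z_a^{n_a}$. The entry $A_{cb}(n)$ is the sum of $\prod_iS_{a_{i+1}a_i}$ over all paths $b=a_1,a_2,\dots,a_t=c$ which visit each bond $a$ exactly $n_a$ times. These are the paths from $b$ to $c$ of one given length. We call the $n_a$ occupation numbers.

Fix an initial bond $b_0$, and set $\psi_0=e_{b_0}$ and $\psi_n=A(n)Se_{b_0}$, where the $e_a$ are the unit vectors. Then $\psi_{n+e_a}(a)=(S\psi_n)(a)$, and unitarity gives $\sum_a|\psi_{n+e_a}(a)|^2=\|\psi_n\|^2$. Hence there is a Markov chain $n(t)$ which starts at $0$ and jumps from $n$ to $n+e_a$ with probability $|\psi_{n+e_a}(a)|^2/\|\psi_n\|^2$. We call it the {\em occupation chain}. By induction on $|n|$,
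\begin{equation}\label{chain}
\Prob(\mbox{the chain enters $n$ by the step $e_a$})=|\psi_n(a)|^2,\qquad\Prob(\mbox{it visits $n$})=\|\psi_n\|^2 .
\end{equation}
No interference has been neglected here. That random phases keep a record of the path is familiar from quantum query complexity \cite{zha}. If $b_0$ is uniformly distributed, the law of $n(t)$ is $P_t(n)=\|A(n)\|_2^2/N$.

By Parseval's identity $\langle\Tr\,U^{-t}U_\epsilon^t\rangle=N\sum_nP_t(n)e^{\ri\delta\cdot n}$. The Gaussian average gives
\begin{equation}\label{rep}
f_\epsilon(\tau)=\sum_nP_t(n)\,e^{-\frac\epsilon2D(n)},\qquad
D(n)=\frac1N\sum_a(n_a-\tau)^2=\tau(1-\tau)+\frac1N\sum_an_a(n_a-1).
\end{equation}
The last sum is nonnegative, and it vanishes if no bond has been visited twice. Write $\one=(1,\dots,1)$. Since the occupation numbers only grow, $n(N)=\one$ implies that no bond has been visited twice at any time $t\le N$. Therefore
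\begin{equation}\label{two}
P_N(\one)\,e^{-\frac\epsilon2\tau(1-\tau)}\le f_\epsilon(\tau)\le e^{-\frac\epsilon2\tau(1-\tau)}\quad(\tau\le1),\qquad\lim_{\epsilon\to\infty}f_\epsilon(1)=P_N(\one).
\end{equation}

It remains to find the weight $P_N(\one)$ of the Eulerian paths, which use every bond once. Let the graph be binary. A unitary $2\times2$ matrix satisfies
\begin{equation}\label{split}
s_{11}s_{22}=p\det s,\qquad s_{12}s_{21}=-(1-p)\det s,\qquad p=|s_{11}|^2 .
\end{equation}
Let each vertex independently pair its incoming with its outgoing bonds, in the first way with probability $p_v$ and in the second with probability $1-p_v$. This defines a random permutation $\pi$ of the bonds. (Such pairings also appear in the theory of the spin quantum Hall effect \cite{glr}.) By equation (\ref{split}) all nonzero terms in the expansion of $\det S$ have the same phase, and
\begin{equation}
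{\rm sgn}(\pi)\prod_aS_{\pi(a)a}=\Prob(\pi)\det S .
\end{equation}
An Eulerian path from $b$ to $c$ ends at the vertex where it began. Closing it gives a permutation with a single cycle, whose sign is $(-1)^{N-1}$. All these paths therefore interfere constructively:
\begin{equation}\label{euler}
S_{bc}A_{cb}(\one)=(-1)^{N-1}\det S\;\Prob(\pi\mbox{ has one cycle and }\pi(c)=b).
\end{equation}

The probability of a single cycle can be computed. Regard $\pi$ as a permutation matrix, with mean $M$. Switching the pairing at one vertex changes it by a matrix of rank one. Hence $\det(x-\pi)$ is affine in the variable describing each vertex, and its mean is $\det(x-M)$. On the other hand $\det(x-\pi)=\prod(x^\ell-1)$, the product running over the cycle lengths $\ell$. The derivative of this product at $x=1$ is $N$ for a single cycle and zero otherwise. Thus
\begin{equation}\label{onecyc}
\Prob(\pi\mbox{ has one cycle})=\zeta/N .
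\end{equation}
For $p_v=1/2$ this is the classical count of Eulerian circuits \cite{best}.

Equations (\ref{euler}) and (\ref{onecyc}) give $\sum_b|S_{bc}A_{cb}(\one)|=\zeta/N$ for each $c$. The Cauchy-Schwarz inequality yields $\sum_b|A_{cb}(\one)|^2\ge W$. If $\kappa\le p_v\le1-\kappa$ for all $v$, the same sum is at most $W/\kappa$. Moreover, the sum of equation (\ref{euler}) over $b$ and $c$ is the coefficient of $z_1\cdots z_N$ in $\Tr\,U^N$. In view of equation (\ref{two}) we have proved the following.

\stm{Theorem 1}{For every binary graph, all $\epsilon\ge0$ and all integers $0\le t\le N$,
\begin{equation}\label{main}
W\,e^{-\frac\epsilon2\tau(1-\tau)}\le f_\epsilon(\tau)\le e^{-\frac\epsilon2\tau(1-\tau)} .
\end{equation}
The Bragg amplitude of the eigenvalue crystal is
\begin{equation}\label{bragg}
\left\langle\Tr\,U^N/\det U\right\rangle=(-1)^{N-1}\zeta .
\end{equation}
If $0<\kappa\le p_v\le1-\kappa$ at all vertices, then $W\le\lim_{\epsilon\to\infty}f_\epsilon(1)\le W/\kappa$.}

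For $\epsilon\gg1+\ln(1/W)$ the amplitude thus falls and rises again with exactly the exponent of equation (\ref{gue}). The standard chaotic example is the de Bruijn graph, which encodes the baker's map \cite{tan}. Its $N=2^L$ bonds are the binary words of length $L$, a step drops the first letter and appends a new one, and $p_v=1/2$. All entries of $M^L$ equal $1/N$, so that $\zeta=1$. Consequently $f_\epsilon(1/2)\le e^{-\epsilon/8}$ and $f_\epsilon(1)\ge N^{-2}$, and a recovery is guaranteed as soon as $\epsilon>16\ln N$.

The name Debye-Waller factor for $W$ is explained by a heuristic comparison, which is not used in the proofs. In reference \cite{sto} the factor at $\tau=1$ is approximated by $e^{-(2\pi)^2\Delta^2}$, where $\Delta^2$ is the mean squared displacement of a level from its lattice site. Estimate $\Delta^2$ by the variance $\sum_j\langle|\Tr\,U^j|^2\rangle/(2\pi^2j^2)$ of the counting function, and insert the diagonal approximation $\langle|\Tr\,U^j|^2\rangle\approx j\,\Tr M^j$ up to $j\approx N$. For mixing $M$ one has $\ln\zeta=-\sum_j(\Tr M^j-1)/j$, and the outcome is $(\zeta/N)^2$ up to a constant. Classical spectral determinants enter the oscillatory level correlations of references \cite{aa,bk} in the same way. Equation (\ref{bragg}) shows that for the Bragg amplitude of a binary graph this dependence on $M$ is exact at every $N$.

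Why are there no peaks of higher order? Equation (\ref{rep}) would allow one at $\tau=m$, carried by the paths which use each bond $m$ times. To see that these cancel, we compute $A_{cb}(n)$ for all $n$.

Let $k_{a'a}$ be the number of transitions from $a$ to $a'$ in a path. The matrix $k$ has column sums $n_a-\delta_{ac}$ and row sums $n_{a'}-\delta_{a'b}$. By the BEST theorem \cite{best,whi}, the number of paths from $b$ to $c$ with a given $k$ of this kind is
\begin{equation}\label{best}
{\cal T}(k)\,\frac{\prod_a(n_a-1)!}{\prod_{a',a}k_{a'a}!},\qquad{\cal T}(k)=\det\big[n_a\delta_{a'a}-k_{a'a}\big]_{a',a\ne c}.
\end{equation}
Here only bonds with $n_a\ge1$ take part. The determinant counts the spanning trees directed towards $c$, so that $0\le{\cal T}(k)\le\prod_an_a$.

For a binary graph $k$ consists of $2\times2$ blocks $k^v$, one per vertex. They vary independently among the nonnegative integer blocks with the prescribed row and column sums. A block has the weight $\omega(k^v)=\prod S_{a'a}^{k_{a'a}}/k_{a'a}!$, the product running over its four entries. Two admissible blocks differ by a multiple of
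$\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$,
which has rank one. Hence ${\cal T}$ is affine in the one free parameter of each block, and the sum over $k$ can be taken inside the determinant:
\begin{equation}\label{det}
A_{cb}(n)={\cal T}(\bar k)\prod_a(n_a-1)!\prod_v\alpha_v,\qquad
\alpha_v=\sum_{k^v}\omega(k^v),\qquad\bar k^v=\frac1{\alpha_v}\sum_{k^v}\omega(k^v)\,k^v .
\end{equation}
Because ${\cal T}$ is affine the denominators cancel, and this defines the right-hand side also if some $\alpha_v$ vanishes.

Suppose that all row and column sums at $v$ equal $m$. The admissible blocks have diagonal entries $j$ and off-diagonal entries $m-j$. By equation (\ref{split}) their weights are $(\det s_v)^m\,m!^{-2}\,\omega_j$, with $\omega_j=\binom mj^2p_v^j(p_v-1)^{m-j}$. Since ${\cal T}$ is affine in $j$, the sum over $j$ may be replaced by its two extreme terms $j=m$ and $j=0$, with $\omega_j$ replaced by $\omega_+=\sum_j\frac jm\omega_j$ and $\omega_-=\sum_j\frac{m-j}m\omega_j$. In terms of the Legendre polynomials $L_m$,
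\begin{equation}\label{leg}
\omega_++\omega_-=L_m(2p_v-1),\qquad\omega_+-\omega_-=L_{m-1}(2p_v-1).
\end{equation}
The first identity is a standard expansion of $L_m$. The second follows from it and from $\frac{2j-m}m\binom mj^2=\binom{m-1}{j-1}^2-\binom{m-1}j^2$. Therefore $|\omega_+|+|\omega_-|=\max(|L_m|,|L_{m-1}|)$. For $m=1$ this equals one, since $L_0=1$. For $m\ge2$ and $\kappa\le p_v\le1-\kappa$ it is at most some $\lambda=\lambda(m,\kappa)\in(0,1)$. Every such vertex then costs a fixed factor.

This survives a small density of defects. Let $m\ge2$ and $\sum_a(n_a-m)^2\le\beta N$ with $\beta<1$. Call a vertex regular if its bonds have occupation $m$ and differ from $b$ and $c$. There are at most $2\beta N+4$ other vertices, and their numbers $\nu_v$ of transitions add up to at most $2m(2\beta N+4)+\beta N$. Make the above replacement at the regular vertices, use the bound on ${\cal T}$, and write
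\[
\prod_an_a!=\sqrt{n_bn_c}\,\prod_v\sqrt{F_v},
\]
where $F_v$ is the product of the factorials of the four row and column sums at $v$. A regular vertex contributes at most $\lambda$. Any other vertex contributes at most $\sqrt{F_v}\sum_{k^v}\prod(k_{a'a}!)^{-1}=\nu_v!/\sqrt{F_v}\le2^{\nu_v}$, by Vandermonde's identity. Hence
\[
|A_{cb}(n)|\le CN\lambda^{N/2}e^{C\beta N},\qquad C=C(m,\kappa).
\]
The number of vectors $n$ in question is at most $\big(e^{\sqrt\beta}\sum_{i\in\mathbb Z}e^{-i^2/\sqrt\beta}\big)^N$, and the expression in brackets tends to one as $\beta\to0$. For small $\beta$ these vectors thus have an exponentially small total probability.

Now let $1+\eta\le\tau\le T$, and let $m$ be an integer nearest to $\tau$. Then $(\tau-m)^2\le D(n)$ and $N^{-1}\sum_a(n_a-m)^2=D(n)+(\tau-m)^2\le2D(n)$. If $D(n)<\min(\eta^2,\beta/2)$, then $m\ge2$ and the preceding estimate applies. Only finitely many $m$ occur. Inserting this into equation (\ref{rep}) we arrive at the second result.

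\stm{Theorem 2}{For every binary graph the total amplitude of the paths with given end points and occupation numbers is given by equation (\ref{det}). For all $\kappa,\eta>0$ and $T<\infty$ there are $c_0,C>0$ such that every binary graph with $\kappa\le p_v\le1-\kappa$ satisfies
\begin{equation}
f_\epsilon(\tau)\le e^{-c_0\epsilon}+Ce^{-c_0N}\qquad(1+\eta\le\tau\le T,\ \epsilon\ge0).
\end{equation}}

Theorem 1 leaves a factor $W$ undetermined, which matters if $\epsilon$ stays fixed as $N\to\infty$. For most graphs this limit can be found exactly, together with the limit law of the occupation numbers.

\stm{Theorem 3}{Fix $d\ge2$ and a unitary $d\times d$ matrix $s$ with $\theta=\max|s_{ij}|<1$. Put $s$ at every vertex, and connect the $N$ outputs to the $N$ inputs by a uniformly random permutation. Let $N\to\infty$ and $t/N\to\tau\in(0,\infty)$. Then the following limits hold in probability with respect to the choice of the graph.

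(i) For fixed $r$ and $|x_1|=\dots=|x_r|=1$, the mean of $\prod_ix_i^{n_{a_i}}$ under $P_t$, averaged over distinct bonds $a_1,\dots,a_r$, tends to
\begin{equation}\label{occ}
\int_0^{\min(\tau,1)}dy\,\frac{1+\tau-2y}\tau\,\prod_{i=1}^r\frac{1+y(x_i-1)}{1-(\tau-y)(x_i-1)} .
\end{equation}

(ii) For every $\epsilon\ge0$, $f_\epsilon(t/N)$ tends to $f^{\rm GUE}_\epsilon(\tau)$.}

In the proof we mark a large but fixed number $K$ of bonds and use the number of visits to them as a clock, in the spirit of a quantum Poincar\'e section \cite{bog}. Lemmas 1 and 2 bound the returns and the occupation numbers. Lemmas 3 and 4 identify the dynamics seen by the new clock. The combination of bond switching with the entropy method of Backhausz and Szegedy \cite{bs}, on which these auxiliary steps rest, has been used for adjacency matrices in reference \cite{hhw}.

Label each bond by the input at which it ends. Then $U=gB$, where $B=s\oplus\dots\oplus s$ and $g$ is a uniformly random permutation matrix with independent uniform phases. From now on $\E$ and $\Prob$ include the average over the graph, and $N$ is large.

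Let $I$ be an ordered set of $K$ bonds, $J$ its complement, and $|w|<1$. Put $\Phi=wU_{IJ}(1-wU_{JJ})^{-1}$ and
\begin{equation}
\sigma=\sigma_I(w)=wU_{II}+w\Phi U_{JI},\qquad H=(\sigma,\Phi)=w\,(1,\Phi)\,U .
\end{equation}
The $K\times N$ matrix $H$ sums the paths up to their first arrival in $I$, with a factor $w$ per step, and $\sigma$ is the scattering matrix of the graph cut open at $I$ (compare reference \cite{bgvw}). The two expressions for $H$, and the Schur complement formula, give
\begin{equation}\label{flux}
(1-|w|^2)HH^\dag=|w|^2(1-\sigma\sigma^\dag),\qquad\big[(1-wU)^{-1}\big]_{II}=(1-\sigma)^{-1},
\end{equation}
as well as $\|\sigma\|\le|w|$. For almost all phases $\sigma$ has a unitary limit $\sigma_I(1)$ as $w\to1$. If the rows $I$ of $U$ are permuted or multiplied by phases, the same happens to the rows of $\sigma$ and $H$. The law of $\sigma$ is thus invariant under both operations, and under the second one even for a fixed graph.

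Write $w_\gamma=(1-\gamma/N)^{1/2}$, where $0<\gamma<N$. If a bond $a$ is added to $I$, the new scattering matrix $\sigma'$ satisfies
\begin{equation}\label{add}
H_{ia}=\frac{\sigma'_{ia}}{1-\sigma'_{aa}},\qquad\sigma_{ij}=\sigma'_{ij}+\frac{\sigma'_{ia}\sigma'_{aj}}{1-\sigma'_{aa}}\qquad(i,j\in I),
\end{equation}
as one sees by splitting the paths at their visits to $a$. At $w=w_\gamma$ the rows of $H$ have squared norm at most $N/\gamma$, by equation (\ref{flux}). For fixed $U$ and $I$, and $N\ge2K$, the average $\E_a$ over $a\in J$ therefore obeys
\begin{equation}\label{small}
\E_a|\sigma'_{ij}-\sigma_{ij}|^2\le2/\gamma,\qquad\E_a|\sigma'_{ia}|^2\le8/\gamma,\qquad\E_a|\sigma'_{aj}|^2\le8/\gamma .
\end{equation}
The third bound is the second one applied to the transpose of $U$.

\stm{Lemma 1}{Fix $K$ and $\rho>0$, choose $I$ uniformly at random, and let $\sigma=\sigma_I(w_\gamma)$. Then $\E|\sigma_{ij}|^2\le20/\gamma$ for every entry. The probability that two different entries both have modulus at least $\rho$ is at most $C/\gamma^2$, with $C$ independent of $\gamma$.}

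{\it Proof.} Add a random bond $a$. Since rows may be permuted, $\sigma'_{ij}$ has the same law as $\sigma'_{aj}$. The first claim now follows from equation (\ref{small}).

For the second claim we may take $\gamma$ large. By equation (\ref{small}), adding two random bonds leaves both entries above $\rho/2$ with conditional probability at least $1/2$. So it suffices to prove $\E|\sigma_{ij}\sigma_{i'j'}|^2\le160/\gamma^2$ for $K\ge4$ and $(i,j)\ne(i',j')$. Permute the rows so that $i,i'\notin\{j,j'\}$. One of the indices $i',j'$, call it $a$, is then different from $i$ and $j$. Let $\sigma^-$ be the scattering matrix of $I\setminus\{a\}$.

Multiplying row $a$ by a uniform phase $z$ does not change $|\sigma_{i'j'}|$. It turns $\sigma^-_{ij}$ into $\sigma_{ij}+z\sigma_{ia}\sigma_{aj}/(1-z\sigma_{aa})$, whose mean over $z$ is $\sigma_{ij}$. Hence $\E|\sigma_{ij}\sigma_{i'j'}|^2\le\E|\sigma^-_{ij}\sigma_{i'j'}|^2$. Now $\sigma^-$ does not depend on the choice of the bond $a$. Averaging over this choice first, we obtain the bound $(8/\gamma)(20/\gamma)$. \eop

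Let $T_j$ be the time at which $\sum_{a\in I}n_a$ reaches $j$ in the occupation chain. The paths from $b_0$ which end with their $j$th visit to $I$ add up to $\sigma^{j-1}He_{b_0}$. Let $X={\rm diag}(x_a)_{a\in I}$ with $|x_a|=1$. For a fixed graph, equation (\ref{chain}) and Parseval's identity give
\begin{equation}\label{clock}
\mbox{mean of }\ |w|^{2T_j}\prod_{a\in I}x_a^{n_a(T_j)}\ =\ \left\langle(\sigma^{j-1}He_{b_0})^\dag\,(X\sigma)^{j-1}XHe_{b_0}\right\rangle ,
\end{equation}
where $T_j=\infty$ contributes zero. Note that $He_{b_0}=\sigma e_{b_0}$ if $b_0\in I$.

\stm{Lemma 2}{Let $t/N$ be bounded and $b_0$ uniformly distributed. Then $\Prob(n_a(t)\ge m)\le Cm^{-3}$ for every bond $a$, and $\Prob(n_{b_0}(t)\ge m)\le Cm^{-2}$, for all $m\ge1$.}

{\it Proof.} Let $I$ consist of the $d$ bonds entering a vertex $v$. Then $\sigma_I=\tilde\sigma s$, where $\tilde\sigma$ describes the propagation from the outputs of $v$ to its inputs. Suppose that $v$ has $\ell$ loops. Delete $v$, and join its remaining inputs to its remaining outputs in their natural order. Given the positions of the loops, this is a bijection onto the graphs with $V-1$ vertices and $d-\ell$ ordered marked bonds. Up to permutations and phases of rows and columns, $\tilde\sigma=w(1_\ell\oplus\sigma^\circ)$, where $\sigma^\circ$ is the scattering matrix of the smaller graph at its marked bonds. Lemma 1 thus applies to $\sigma^\circ$.

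Since $\Prob(\ell=1)\le C/N$ and $\Prob(\ell\ge2)\le C/N^2$, the matrix $\tilde\sigma(w_\gamma)$ has at most one entry of modulus $\ge\rho$, except with probability $C/\gamma^2$. In that case $\sigma_I$ is within distance $d\rho$ of $xE_{ij}s$, where $E_{ij}$ is a matrix unit and $|x|\le1$. Now $(E_{ij}s)^2=s_{ji}E_{ij}s$. Taking $\rho=(1-\theta)/(4d)$ we get $\|\sigma_I(w_\gamma)^2\|\le(1+\theta)/2$.

For unit vectors $u,u'$ the function $1-{\rm Re}\,u^\dag\sigma_I(w)^2u'$ is positive and harmonic in the unit disc. By Harnack's inequality its value at $w_1$ is at least $1/(4\gamma)$ times its value at $w_\gamma$, for $1\le\gamma<N$. From now on let $\sigma=\sigma_I(w_1)$. Varying $\gamma$ we find $\Prob(1-\|\sigma^2\|<x)\le C(x+1/N)^2$ for all $x>0$, and hence
\begin{equation}\label{power}
\E\|\sigma^j\|^2\le C(j^{-2}+N^{-2}).
\end{equation}

The factor $w_1^{-2t}$ is bounded. So equations (\ref{clock}) and (\ref{flux}) give
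\[
\Prob(T_j\le t)\le\frac CN\,\E\|\sigma^{j-1}H\|_2^2\le C\,\E\left(\|\sigma^{j-1}\|_2^2-\|\sigma^j\|_2^2\right).
\]
The left-hand side decreases with $j$. Summing over $m/2<j\le m$ and using equation (\ref{power}), we obtain $\Prob(T_m\le t)\le Cm^{-3}$ for $m\le t$. For $m>t$ the probability is zero. This proves the first claim. If the chain starts in $I$, equation (\ref{clock}) gives $\Prob(T_m\le t)\le C\,\E\|\sigma^m\|^2$, which proves the second. \eop

The next lemma is the analogue for our model of the theorem of reference \cite{bs}. In the directed case it has a short proof. A law on $\mathbb C^p$ is called circular if it is invariant under multiplication by a common phase.

\stm{Lemma 3}{Fix $p$, and let $\Psi$ be an $N\times p$ matrix depending measurably on $g$, with $\|\Psi\|_2^2\le pN$ and $\|U\Psi-\Psi\|_2=o(\sqrt N)$ uniformly. Then the weak distance from the empirical law of the rows of $\Psi$ to the set of circular Gaussian laws, degenerate ones included, tends to zero in probability.}

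{\it Proof.} Fix a small $h>0$ and put $w=1-h^2$. Let $\xi$ be an $N\times p$ matrix of independent circular Gaussian variables of variance $h^3$, independent of $g$, and let $\varphi$ be the density of one row of $\xi$. Set
\[
Y=\Psi+(1-wU)^{-1}\xi .
\]
Since $\langle U^j\rangle=0$ for $j\ne0$, we have $\E\|Y-\Psi\|_2^2=h^3pN/(1-w^2)\le hpN$.

Let $\cal G$ be the event that $\|\xi\|_2^2\le2h^3pN$ and $|\det(1-wU)|\le e^{hN}$. Its probability tends to one. Indeed $\ln\det(1-wU)=-\sum_jw^j\Tr\,U^j/j$, and for fixed $j$ a given bond lies on a closed path of length $j$ with probability $O(1/N)$.

Let $Y'$ be $BY$ with its entries rounded to the lattice $h^2(\mathbb Z+\ri\mathbb Z)$. Then $Y-wgY'$ differs from $\xi$ by at most $3h^2\sqrt{pN}$ in the norm $\|\cdot\|_2$. Given $g$, the density of $Y$ is $|\det(1-wU)|^{2p}\prod_a\varphi(\xi_a)$. On $\cal G$ it is therefore at most
\begin{equation}\label{dens}
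e^{C\sqrt hN}\prod_a\varphi\big(Y_a-w(gY')_a\big),
\end{equation}
with $C$ independent of $h$.

We average this bound over $g$ at fixed $Y$. On $\cal G$ we have $\|Y'\|_2^2=O(N)$, so the rows of $Y'$ take only $O(N^{p/(p+1)})$ different values. There are thus $e^{o(N)}$ possibilities for their empirical law $\nu$. A sample of $N$ independent rows from $\nu$ has empirical law exactly $\nu$ with probability $e^{-o(N)}$, since this is the most likely of $e^{o(N)}$ outcomes. Conditioned on this outcome, the sample is a uniform rearrangement of $Y'$. Hence the mean of the product in (\ref{dens}) is at most $e^{o(N)}\prod_a\varphi_\nu(Y_a)$. Here $\varphi_\nu(y)$ is the mean of $\varphi(y-wzy')$ for $y'$ drawn from $\nu$ and a uniform phase $z$, and so is a circular probability density. Summing over $\nu$ we get, for every measurable set $\cal A$,
\begin{equation}\label{dom}
\Prob(Y\in{\cal A},\ {\cal G})\le e^{C\sqrt hN+o(N)}\sup_{\mu\ {\rm circular}}\mu^{\otimes N}({\cal A}).
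\end{equation}

Put $\phi_u(y)=e^{\ri\,{\rm Re}\,u^\dag y}$, and let $\phi_u^\circ$ be its average over the common phase of $y$. For fixed $u_1,\dots,u_d$ let
\[
Q(Y)=\frac1V\sum_v\prod_{j=1}^d\phi_{u_j}(Y_{v,j})-\prod_{j=1}^d\frac1N\sum_a\phi^\circ_{u_j}(Y_a),
\]
where $Y_{v,j}$ is the row at the $j$th input of $v$. Hoeffding's inequality gives $\mu^{\otimes N}(|Q|>\eta)\le Ce^{-c_1\eta^2N}$ for every circular $\mu$, with $c_1>0$ depending on $d$ only. By equation (\ref{dom}), $\Prob(|Q(Y)|>\eta)\to0$ for all sufficiently small $h$. Since $\E|Q(Y)-Q(\Psi)|\le C\sqrt h$, it follows that $Q(\Psi)\to0$ in probability.

From any subsequence extract one along which this holds almost surely for all rational $u_j$. The empirical laws have bounded second moments and are therefore precompact. In any limit, the $d$ rows entering a vertex are independent variables $y_1,\dots,y_d$ with a common circular law $\mu$. The rows of $B\Psi$ and $U\Psi$ agree up to order and phases, and $U\Psi$ is close to $\Psi$. So $\mu$ is also the law of $\sum_js_{ij}y_j$, with $i$ uniformly distributed. Iterating $L$ times shows that $\mu$ is a mixture of laws of sums $\sum_lc_ly_l$, with independent $y_l$ of law $\mu$, $\sum|c_l|^2=1$ and $|c_l|\le\theta^L$. As $L\to\infty$, Lindeberg's theorem shows that $\mu$ is Gaussian. \eop

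\stm{Lemma 4}{Fix $K$. For a given graph, consider the law of $\sigma_I(1)$ under random phases and uniformly random $I$. This law tends to the Haar measure on ${\rm U}(K)$, in probability with respect to the graph.}

{\it Proof.} Let $G(w)=(1+wU)(1-wU)^{-1}$, so that $G_{II}=(1+\sigma)(1-\sigma)^{-1}$. By Lemma 1, $G(w_\gamma)_{II}-1$ is of order $\gamma^{-1/2}$ in probability. On an eigenvector of $U$ with eigenphase $\vartheta\in[-\pi,\pi]$, the matrix $G(1)-G(w_\gamma)$ has an eigenvalue of modulus at most $C\gamma/(N\vartheta^2)$.

The law of $U$ is invariant under multiplication by a phase, so the mean spectral measure of each $e_a$ is uniform. The eigenphases with $|\vartheta|>R/N$ therefore contribute at most $C\gamma/R$ in mean modulus to each entry of $G(1)-G(w_\gamma)$. For the same reason, except with probability $O(R/p+1/R)$, there are at most $p$ eigenphases with $|\vartheta|\le R/N$ and none with $|\vartheta|\le1/(RN)$. On this event let the columns of $\Psi$ be $\sqrt N$ times the corresponding eigenvectors, completed by zeros. Otherwise put $\Psi=0$. Then
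\[
G(1)_{II}=1+\Psi_I\Lambda\Psi_I^\dag+\mbox{error},
\]
where $\Psi_I$ consists of the rows $I$ of $\Psi$, and $\Lambda$ is a diagonal matrix depending on $g$ only, with $\|\Lambda\|\le C\gamma R^2$. The error tends to zero in probability if we let $N$, $p$, $R$ and $\gamma$ tend to infinity in this order.

By Lemma 3, given $g$, the $K$ rows of $\Psi_I$ are asymptotically independent with a common circular Gaussian law. Their joint law is thus asymptotically invariant under $\Psi_I\to u\Psi_I$, for every $u\in{\rm U}(K)$. Now $\sigma_I(1)$ is a Lipschitz function of the anti-Hermitian matrix $G(1)_{II}$, and this function commutes with conjugation. Hence the law of $\sigma_I(1)$ given the graph is, in probability, asymptotically invariant under conjugation by $u$. It is exactly invariant under left multiplication by diagonal unitary matrices. Pass to subsequences as in Lemma 3. Since every unitary matrix is conjugate to a diagonal one, each limit law is left invariant, and so is the Haar measure. \eop

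{\it Proof of Theorem 3.} Choose $I$ at random, and start the occupation chain at a uniformly chosen bond of $I$. Let $w\to1$ in equation (\ref{clock}). This shows that $T_j$ is finite, and that the occupation numbers of $I$ at time $T_j$ have the generating function $K^{-1}\langle\Tr\,\sigma^{-j}(X\sigma)^j\rangle$, where $\sigma=\sigma_I(1)$. By Lemma 4 its average over $I$ tends in probability to
\begin{equation}\label{cue}
\frac1K\int_{{\rm U}(K)}du\,\Tr\,u^{-j}(Xu)^j=\sum_{l=0}^{\min(j,K)-1}\frac{K+j-1-2l}{jK}\,\frac{\chi_l(X)}{\chi_l(1)} .
\end{equation}
Here $\chi_l$ is the character of ${\rm U}(K)$ belonging to the hook $(j-l,1^l)$.

To verify equation (\ref{cue}), differentiate $\Tr(Xu)^j$ and the complex conjugate of $\Tr\,u^j$ along $u\to ue^{xE}$. Multiply the derivatives, and sum over an orthonormal basis of anti-Hermitian matrices $E$. The result is $j^2\,\Tr\,u^{-j}(Xu)^j$. Now integrate by parts, and insert the expansion $\Tr\,u^j=\sum_l(-1)^l\chi_l(u)$. The Laplacian has the eigenvalue $-j(K+j-1-2l)$ on $\chi_l$, and $\int du\,\chi_l(Xu)\overline{\chi_{l'}(u)}=\delta_{ll'}\chi_l(X)/\chi_l(1)$. This gives the right-hand side.

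Take $X={\rm diag}(x_1,\dots,x_r,1,\dots,1)$. We use the following special case of the theorem of Vershik and Kerov \cite{vk}. If $K\to\infty$, $j/K\to\tau$ and $l/K\to y$, with $r$ and the unimodular $x_i$ fixed, then $\chi_l(X)/\chi_l(1)$ tends to the product in equation (\ref{occ}). By bounded convergence the sum (\ref{cue}) then tends to the integral (\ref{occ}).

Next we compare the two clocks. The initial bond $b_0$ is uniformly distributed. Given $b_0$, the other $K-1$ bonds of $I$ are a uniform sample of the remaining bonds, independent of the chain. Given also the chain, the sum of $n_a(t)$ over this sample has mean $(K-1)(t-n_{b_0})/(N-1)$. By Lemma 2 its expected conditional variance is at most $CK$, and $n_{b_0}(t)$ is tight. Hence $K^{-1}\sum_{a\in I}n_a(t)\to\tau$ in probability, as first $N$ and then $K$ tend to infinity. For $j_\pm=\lfloor(\tau\pm\eta)K\rfloor$ with $0<\eta<\tau$, it follows that
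\[
n(T_{j_-})\le n(t)\le n(T_{j_+})
\]
in every component, with probability tending to one.

Up to an error $O(r/K)$ in total variation, the first $r$ bonds of $I$ are a uniform sample independent of the chain. In the limit, the joint distribution function of their occupation numbers at time $t$ is thus enclosed between those described by equation (\ref{occ}) at $\tau-\eta$ and at $\tau+\eta$. By Markov's inequality the exceptional probabilities are small also conditionally on the graph, for most graphs. Since (\ref{occ}) is continuous in $\tau$, letting $\eta\to0$ proves (i).

Equation (\ref{occ}) has a simple meaning. First $y$ is drawn with density $(1+\tau-2y)/\tau$. Given $y$, the occupation numbers are independent. Each is the sum of a Bernoulli variable of mean $y$ and an independent geometric variable of mean $\tau-y$. Call the law of this sum $\nu_y$. For a bounded function $\phi$, part (i) determines the limits of all moments of $N^{-1}\sum_a\phi(n_a)$, and shows that this average tends in law to the $\nu_y$-mean of $\phi$.

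Take $\phi(n)=\min(n^2,L)$. By Lemma 2 the truncation changes $N^{-1}\sum_an_a^2$ by at most $CL^{-1/2}$ in the mean. So $D(n)$ tends in law to the variance of $\nu_y$, which is
\begin{equation}\label{var}
y(1-y)+(\tau-y)(1+\tau-y)=\tau(1+\tau-2y).
\end{equation}
Inserting this into equation (\ref{rep}) gives equation (\ref{gue}). \eop

The integration variable of the supersymmetry result (\ref{gue}) has thereby acquired a meaning in terms of paths. Of the $\tau$ visits per bond, an amount $y$ is distributed like fermions, and the rest like bosons. A strong perturbation selects the most uniform occupations, which are the fermionic ones. Their variance is largest at half filling and vanishes when every bond is filled. This happens at the Heisenberg time, and is the origin of the recovery. Beyond that time further visits can only be bosonic, and the variance (\ref{var}) never returns to zero.

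For a prescribed binary graph we have obtained the exponent in equation (\ref{gue}), for $\tau\le1$ and $\epsilon\gg1+\ln(1/W)$, but not the whole curve. Whether the de Bruijn graphs follow equation (\ref{gue}) at fixed $\epsilon$ is not settled here, nor are the orthogonal and symplectic cases. By equations (\ref{rep}) and (\ref{det}), the first of these questions is now one about a sum of explicit nonnegative terms.

\begin{thebibliography}{99}
\bibitem{per} A. Peres, Phys. Rev. A {\bf 30}, 1610 (1984).
\bibitem{rev} T. Gorin, T. Prosen, T. H. Seligman, and M. \v Znidari\v c, Phys. Rep. {\bf 435}, 33 (2006).
\bibitem{gor} T. Gorin, T. Prosen, and T. H. Seligman, New J. Phys. {\bf 6}, 20 (2004).
\bibitem{sto} H.-J. St\"ockmann and R. Sch\"afer, Phys. Rev. Lett. {\bf 94}, 244101 (2005), nlin/0409021; New J. Phys. {\bf 6}, 199 (2004).
\bibitem{pin} C. Pineda, R. Sch\"afer, T. Prosen, and T. H. Seligman, Phys. Rev. E {\bf 73}, 066120 (2006).
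\bibitem{koh} H. Kohler, I. E. Smolyarenko, C. Pineda, T. Guhr, F. Leyvraz, and T. H. Seligman, Phys. Rev. Lett. {\bf 100}, 190404 (2008).
\bibitem{gut} B. Gutkin, D. Waltner, M. Guti\'errez, J. Kuipers, and K. Richter, Phys. Rev. E {\bf 81}, 036222 (2010).
\bibitem{erd} L. Erd\H os, J. Henheik, and O. Kolupaiev, arXiv:2410.08108.
\bibitem{kot} T. Kottos and U. Smilansky, Phys. Rev. Lett. {\bf 79}, 4794 (1997).
\bibitem{gnu} S. Gnutzmann and A. Altland, Phys. Rev. Lett. {\bf 93}, 194101 (2004).
\bibitem{sch} H. Schanz and U. Smilansky, math-ph/0003037.
\bibitem{tan} G. Tanner, J. Phys. A {\bf 33}, 3567 (2000), nlin/0001025.
\bibitem{har} J. Harrison and T. Hudgins, arXiv:2011.05213.
\bibitem{oai} OpenAI, {\it GOE bulk universality for fixed-degree random regular graphs}, preprint (2026), github.com/openai/math.
\bibitem{hhw} Y. He, J. Huang, and X. Wang, arXiv:2610.08127.
\bibitem{zha} M. Zhandry, {\it How to record quantum queries, and applications to quantum indifferentiability}, in Proceedings of CRYPTO 2019.
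\bibitem{glr} I. A. Gruzberg, A. W. W. Ludwig, and N. Read, Phys. Rev. Lett. {\bf 82}, 4524 (1999).
\bibitem{best} T. van Aardenne-Ehrenfest and N. G. de Bruijn, Simon Stevin {\bf 28}, 203 (1951).
\bibitem{aa} A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. {\bf 75}, 902 (1995).
\bibitem{bk} E. B. Bogomolny and J. P. Keating, Phys. Rev. Lett. {\bf 77}, 1472 (1996).
\bibitem{whi} P. Whittle, J. R. Stat. Soc. B {\bf 17}, 235 (1955); see also M. Polettini, arXiv:1503.03045.
\bibitem{bog} E. B. Bogomolny, Nonlinearity {\bf 5}, 805 (1992).
\bibitem{bs} \'A. Backhausz and B. Szegedy, Ann. Probab. {\bf 47}, 1677 (2019).
\bibitem{bgvw} J. Bourgain, F. A. Gr\"unbaum, L. Vel\'azquez, and J. Wilkening, Commun. Math. Phys. {\bf 329}, 1031 (2014).
\bibitem{vk} A. M. Vershik and S. V. Kerov, Soviet Math. Dokl. {\bf 26}, 570 (1982); for a full proof see A. Okounkov and G. Olshanski, Int. Math. Res. Not. {\bf 1998}, 641.
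\end{thebibliography}

\end{document}
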